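# A Converse of Rosen's Uniqueness Theorem for $N$-Person Constrained Games of Interaction Rank at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract**—Diagonal concavity guarantees that a regularized $N$-person matrix game has a single equilibrium, whatever linear constraints are placed on each player's own mixed strategy. The necessity of this condition is studied. Suppose that the interaction graph is strongly connected and that every nonzero pairwise interaction has rank at least three. It is proved that uniqueness under all such constraints holds if and only if the game is diagonal concave, that is, strategically a weighted zero-sum polymatrix game. Two constraints per player suffice to reveal a violation. If taxes on actions are also allowed, rank two and one constraint suffice. None of these four numbers can be lowered, and for rank one the uniqueness property is co-NP-hard to decide. Games that are not strongly connected are characterized through their components. Finally, with no rank assumption, a system of coupled constraints is shown to give exactly one regularized equilibrium in every diagonal concave game only if the coupling disappears on the feasible set.

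**Index Terms**—Constrained games, diagonal concavity, $P_0$-functions, regularization, uniqueness of equilibrium.

## I. INTRODUCTION

A LEARNING procedure for a game is usually analyzed by measuring its distance to one target point. The target must be identified before the constraints of the players are known, so conditions for uniqueness that involve only the payoffs are of particular value.

Two families of such conditions appear in the literature.

1) *Diagonal concavity*, introduced by Rosen [2], requires a weighted sum over the players to have a fixed sign. For matrix games it is very restrictive. Nazin and Poznyak [3] and Poznyak and Najim [1] showed that it forces the payoffs to be, up to inessential terms, a weighted superposition of two-person zero-sum games. Equilibria of these games and of related classes are studied in [4]–[6].

2) *$P$-type conditions* require the right sign for only one player, who may change from one pair of profiles to another [7, Sec. 3.5], [8]. For general concave games they are strictly weaker than diagonal concavity, and they give uniqueness on any product of strategy sets. For linear complementarity problems, conditions of this type are known to be exact for the uniqueness [9] and for the convexity [10] of the solution set for all right-hand sides. They are co-NP-hard to verify [11].

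### A. Motivation

Poznyak and Najim [1] base reinforcement learning in constrained repeated games on diagonal concavity, and they list the description of games with a unique equilibrium as an open problem. Their structure theorem shows that diagonal concave games form a very thin class. This raises the following question: *is the thinness an artifact of Rosen's method, or is it forced once uniqueness must hold for all constraints?*

*Example 1 (Regulated Producers):* Several producers repeatedly choose among finitely many operating modes. A regulator may cap long-run averages of quantities determined by a producer's own mode, such as fuel use or waste. It may also tax the modes. One would like to know for which markets no regulation can create two self-sustaining regimes.

We prove that, under a rank assumption, diagonal concavity is forced (Theorem 14). In particular, for strongly connected matrix games of interaction rank at least two, the block $P_0$ condition reduces to diagonal concavity. The other hypothesis of Rosen's theorem, that the constraints be uncoupled, is also necessary (Theorem 17).

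The closest earlier results known to us concern two players. Adler, Daskalakis, and Papadimitriou [12] proved that exactly opposed preferences over all mixed profiles make a game zero-sum up to an affine change. Moulin and Vial [13] characterized the strategically zero-sum bimatrix games. Here the number of players is arbitrary, the payoffs are general tensors, and the hypothesis concerns only the number of equilibria. The passage from a negative minor to multiple equilibria follows the classical theory of $P$-matrices [9], [14]. The new part is the rigidity argument of Section V.

### B. Discussion of Assumptions and Restrictions

1) Only stationary mixed strategies are considered, so the repeated game enters through its expected payoffs and constraints. No learning algorithm is analyzed.

2) Uniqueness refers to the quadratic regularization used in [1]. Without it, even the zero game has many equilibria. The unregularized game is treated in Corollary 16.

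3) The converse for payoffs assumes that nonzero interactions have rank at least three, or at least two when taxes are allowed. If each player has at least four actions, this holds for almost every game with a prescribed interaction graph, and for almost every zero-sum polymatrix game on a prescribed graph. The assumption is an explicit algebraic condition, and no further genericity is used.

### C. Structure of the Paper

Sections II and III describe the game and pose the problem. Section IV connects multiple equilibria with the signs of certain minors, and Section V determines the games in which these signs are right. Payoffs and constraints are characterized in Sections VI and VII. Sharpness is established next, and a numerical example closes the study.

## II. $N$-PERSON CONSTRAINED GAME

### A. Payoffs, Constraints, and Equilibria

Player $k=\overline{1,N}$ has $N_k\ge2$ actions and a mixed strategy $p^k$ in the simplex $S^k\subset\mathbb R^{N_k}$. Put $S:=\prod_kS^k$. Topological terms refer to the affine hull of $S$. Let $T^k$ be the space of vectors in $\mathbb R^{N_k}$ with zero sum, and let $\Pi$ be the orthogonal projection onto it.

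The expected payoffs $V^k(p^1,\dots,p^N)$ and expected constraints $Q^{k,l}(p^1,\dots,p^N)$ are multilinear. The admissible sets are

$$R^k(p^{-k}):=\{x\in S^k: Q^{k,l}(x,p^{-k})\le b^{k,l},\ l=\overline{1,M_k}\},\qquad R:=\{p\in S: p^k\in R^k(p^{-k}),\ k=\overline{1,N}\}.\tag{1}$$

The system (1) is *private* if each $Q^{k,l}$ depends only on $p^k$ and $R\neq\emptyset$. The sets $R^k$ are then arbitrary nonempty polytopes in $S^k$. A private system is *regular* if it satisfies Slater's condition, that is, each player can satisfy all his constraints strictly.

*Definition 2:* For $\delta\ge0$, a profile $p\in R$ is a *$\delta$-equilibrium* if each $p^k$ maximizes $V^k(x,p^{-k})-\frac\delta2\|x\|^2$ over $x\in R^k(p^{-k})$.

Define $F^k(p)\in T^k$ by $\langle F^k(p),u\rangle=V^k(u,p^{-k})$ for $u\in T^k$, and put $F^k_\delta(p):=F^k(p)-\delta\Pi p^k$. Note that $F^k$ does not depend on $p^k$. A profile $p\in R$ is a $\delta$-equilibrium if and only if

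$$\langle F_\delta^k(p),x-p^k\rangle\le0\qquad\text{for all }k\text{ and all }x\in R^k(p^{-k}).\tag{2}$$

For a private system a $\delta$-equilibrium exists, since the payoffs are continuous and concave in the own strategy and $R$ is compact and convex [2, Th. 1].

A *tax* replaces $V^k(p)$ by $V^k(p)-\langle a^k,p^k\rangle$ for each $k$. One may take $a^k\in T^k$, so that $F^k$ becomes $F^k-a^k$.

### B. Interaction Graph and Rank

For $k\ne s$, $u\in T^k$, and $v\in T^s$, let $B^{k,s}(p)[u,v]$ be the value of $V^k$ when $p^k$ and $p^s$ are replaced by $u$ and $v$. This bilinear form is the derivative of $F^k$ with respect to $p^s$. It depends neither on $p^k,p^s$ nor on taxes.

*Definition 3:* The pair $(k,s)$ is an *arc* if $B^{k,s}\not\equiv0$, and its rank is $\max_p\operatorname{rank}B^{k,s}(p)$. The *interaction rank* $\rho$ of the game is the smallest rank of an arc ($\rho=\infty$ if there are no arcs). The strongly connected components of this directed graph are called *classes*. The game is *irreducible* if it has one class.

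### C. Diagonal Concavity

The game is *diagonal concave* if, for some positive weights $r_k$,

$$D_r(p,q):=\sum_kr_k\langle F^k(q)-F^k(p),q^k-p^k\rangle\le0\qquad\text{for all }p,q\in S.$$

The next lemma restates [1, Lemmas 13 and 14] and is proved for completeness. It also shows that the opposite sign convention, used in [1], defines the same games.

*Lemma 4:* A game is diagonal concave with weights $r$ if and only if

$$r_kB^{k,s}(p)[u,v]+r_sB^{s,k}(p)[v,u]=0\qquad\text{for all }k\ne s\text{ and all }p,u,v.\tag{3}$$

In this case $D_r\equiv0$ and the forms $B^{k,s}$ are constant.

*Proof:* Let $p$ be interior, and let $q$ differ from $p$ only by small vectors $u,v$ in positions $k,s$. Then $D_r(p,q)$ is the left side of (3). It is odd in $u$, so it must vanish. Conversely, for $d=q-p$, (3) gives

$$D_r(p,q)=\int_0^1\sum_{k\ne s}r_kB^{k,s}(p+td)[d^k,d^s]\,dt=0.$$

For distinct $k,s,j$, substitute vectors of $T^k,T^s,T^j$ for $p^k,p^s,p^j$ in $r_kV^k$, $r_sV^s$, and $r_jV^j$. By (3), any two of the three resulting numbers sum to zero. Hence all three vanish, and $B^{k,s}$ does not depend on $p^j$. ■

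Thus, in a diagonal concave game, $r_kV^k$ is the payoff of a pairwise zero-sum polymatrix game, plus a function of $p^k$, plus a function of $p^{-k}$.

*Definition 5:* For a class $K$, let $V_{K,y}$ be the game among the players of $K$ obtained by fixing $p^{-K}=y$. The game is *classwise diagonal concave* if, for every class $K$, the game $V_{K,y}$ is diagonal concave for a dense set of $y$. The weights may depend on $y$.

For an irreducible game this is ordinary diagonal concavity.

## III. UNIQUENESS UNDER UNKNOWN CONSTRAINTS: PROBLEM SETTING

*Definition 6:* A game has property

- **U** if it has exactly one $\delta$-equilibrium for every private system and every $\delta>0$;
- **U**$_\nu$ if, for all $\delta$ in some positive sequence tending to zero, it has exactly one $\delta$-equilibrium for every regular private system with at most $\nu$ constraints per player.

Properties **UT** and **UT**$_\nu$ are defined in the same way, with uniqueness required for every tax as well.

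The problem is to describe the games having these properties. We treat the *untaxed case* and the *taxed case* together, under the following hypothesis.

*Assumption A1:* $\rho\ge3$ in the untaxed case, and $\rho\ge2$ in the taxed case.

## IV. COORDINATION PAIRS AND MULTIPLE EQUILIBRIA

### A. Two Kinds of Pairs

*Definition 7:* Let $p\ne q$ be profiles and $d:=q-p$. Player $k$ is a *mover* if $d^k\neq0$. The pair $(p,q)$ is *complementary* if

$$\langle F^k(q)-F^k(p),d^k\rangle>0\quad\text{for every mover }k.$$

It is a *coordination pair* if

$$\langle F^k(p),d^k\rangle<0<\langle F^k(q),d^k\rangle\quad\text{for every mover }k.$$

Every coordination pair is complementary. If each player is confined to the segment $[p^k,q^k]$, a coordination pair gives two strict equilibria, and these remain $\delta$-equilibria for small $\delta$. The absence of complementary pairs says that $-F$ is a block $P_0$-function [7, Sec. 3.5].

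*Lemma 8:* A game without complementary pairs has property **UT**. A classwise diagonal concave game has no complementary pairs.

*Proof:* Let $p\ne q$ be $\delta$-equilibria for some tax, some private system, and some $\delta>0$. Adding (2) at $p$ with $x=q^k$ to (2) at $q$ with $x=p^k$ gives

$$\langle F^k(q)-F^k(p),d^k\rangle\ge\delta\|d^k\|^2.\tag{4}$$

So the pair is complementary, which proves the first claim.

Now let $(p,q)$ be a complementary pair. The arcs order the classes acyclically. Hence some class $K$ contains a mover and has no arc leading to a mover outside $K$. Then $(p^K,q^K)$ is complementary in $V_{K,y}$ for $y=p^{-K}$, and by continuity for all nearby $y$. For these $y$ one has $D_r(p^K,q^K)>0$ for all positive weights. So the game is not classwise diagonal concave. ■

### B. The Minor Condition

Let $\Omega$ be the set of interior profiles $p$ such that $F^k(p)\ne0$ for every $k$ with $F^k\not\equiv0$. This set is open and dense. Define the spaces of *test directions* by

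$$H^k(p):=\{u\in T^k:\langle F^k(p),u\rangle=0\}\ \text{(untaxed case)},\qquad H^k(p):=T^k\ \text{(taxed case)}.$$

They depend continuously on $p\in\Omega$. Given $u^k\in H^k(p)$, form the matrix $M$ with entries

$$M_{ks}:=B^{k,s}(p)[u^k,u^s]\quad(k\ne s),\qquad M_{kk}:=0.$$

*Condition M:* For all $p\in\Omega$ and all test directions, every principal submatrix $M_I$ satisfies $\det(-M_I)\ge0$.

*Lemma 9:* Suppose that Condition M fails.

1) In the untaxed case, there is a coordination pair and **U**$_2$ fails.
2) In the taxed case, there is a complementary pair and **UT**$_1$ fails.

*Proof:* Let $\det(-M_I)<0$ at $\bar p\in\Omega$. The monic polynomial $\det(\lambda\,\mathrm{Id}-M_I)$ is negative at zero. Hence $M_Iz=\lambda z$ for some $\lambda>0$ and some real $z\neq0$. If $z_k\ne0$, then row $k$ of $M_I$ is nonzero, so $u^k\ne0$. Put $w^k:=z_ku^k$ for $k\in I$ and $w^k:=0$ otherwise. For every $k$ with $w^k\ne0$,

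$$\langle F^k(\bar p\pm tw),w^k\rangle=\langle F^k(\bar p),w^k\rangle\pm t\lambda z_k^2+O(t^2).\tag{5}$$

Fix a small $t>0$ and put $p:=\bar p-tw$ and $q:=\bar p+tw$. These profiles are interior, and by (5) they form a complementary pair.

*1)* The first term on the right of (5) vanishes, so $(p,q)$ is a coordination pair. Since $\bar p\in\Omega$, we may also assume that $\langle F^k(p),F^k(q)\rangle>0$ whenever $F^k\not\equiv0$. For all small $\delta>0$, these strict inequalities persist when $F^k(p)$ and $F^k(q)$ are replaced by $g^k:=F^k_\delta(p)$ and $h^k:=F_\delta^k(q)$. Impose on player $k$ the two constraints

$$\langle g^k,x-p^k\rangle\le0,\qquad\langle h^k,x-q^k\rangle\le0,$$

omitting any whose normal is zero. Both $p^k$ and $q^k$ are admissible, and (2) holds at $p$ and at $q$ by construction.

The system is regular. For a mover, the midpoint of $[p^k,q^k]$ satisfies both constraints strictly. For any other player, either $\langle g^k,h^k\rangle>0$, or $F^k\equiv0$ and $g^k=h^k$. In both situations $p^k-\eta(g^k+h^k)$ is strictly admissible for small $\eta>0$.

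*2)* For small $\delta>0$, put $g^k:=F^k_\delta(p)-F^k_\delta(q)$. Then $\langle g^k,q^k-p^k\rangle<0$ for every mover. Take the tax $a^k:=F^k_\delta(q)$ and, if $g^k\neq0$, the constraint $\langle g^k,x-p^k\rangle\le0$. This system is regular and admits both $p$ and $q$. The taxed regularized gradient equals $g^k$ at $p$ and $0$ at $q$, so both profiles satisfy (2). ■

## V. STRUCTURE OF GAMES SATISFYING THE MINOR CONDITION

### A. Rank on the Test Directions

*Lemma 10:* Under A1 there is an open dense set $G\subset\Omega$ such that, for every $p\in G$ and every arc $(k,s)$, the restriction of $B^{k,s}(p)$ to $H^k(p)\times H^s(p)$ has rank at least two.

*Proof:* There are finitely many arcs, so it suffices to treat one. The required property is open in $\Omega$. The form $B^{k,s}(p)$ has maximal rank outside the zero set of a nonzero polynomial, which settles the taxed case.

In the untaxed case, take $p\in\Omega$ at which the rank is at least three. Regard the form as a linear map $B:T^s\to T^k$, and put $E:=B(H^s(p))$, so that $\dim E\ge2$. The restricted rank is the dimension of the orthogonal projection of $E$ onto $H^k(p)$. It is at least $\dim E-1$, and it equals $\dim E$ if $F^k(p)\notin E$.

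The only remaining situation is $\dim E=2$ and $F^k(p)\in E$. Here we can choose an arbitrarily small $v\in T^s$ with $Bv\notin E$. Replacing $p^s$ by $p^s+v$ changes neither $B$ nor $H^s$, and it moves $F^k$ to $F^k+Bv\notin E$. ■

### B. Two Players

*Lemma 11:* Assume A1 and Condition M. For every $p\in G$ and every arc $(k,s)$ there is a number $c_{ks}(p)\ge0$ such that

$$B^{s,k}(p)[v,u]=-c_{ks}(p)\,B^{k,s}(p)[u,v]\qquad\text{for all }u\in T^k,\ v\in T^s.\tag{6}$$

If $(s,k)$ is an arc, then $c_{ks}c_{sk}=1$. Otherwise $c_{ks}=0$.

*Proof:* Only the case of two opposite arcs needs proof. Write $A[u,v]:=B^{k,s}(p)[u,v]$ and $C[u,v]:=B^{s,k}(p)[v,u]$.

Choose $v_0\in H^s(p)$ such that $A[\cdot,v_0]$ and $C[\cdot,v_0]$ are both nonzero on $H^k(p)$. The kernel of $A[\cdot,v_0]$ has codimension one in $H^k(p)$. By Lemma 10, the vectors $u\in H^k(p)$ with $A[u,\cdot]=0$ form a subspace of codimension at least two. Hence there is $u_0\in H^k(p)$ with $A[u_0,v_0]=0$ and $A[u_0,\cdot]\ne0$.

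We claim that

$$A[u,v]\,C[u,v]\le0\quad\text{for all }(u,v)\in T^k\times T^s\text{ near }(u_0,v_0).\tag{7}$$

In the taxed case, this is Condition M for $I=\{k,s\}$. In the untaxed case, consider the equations

$$A[u,y]=-\langle F^k(p),u\rangle,\qquad C[x,v]=-\langle F^s(p),v\rangle$$

for $x\in T^k$ and $y\in T^s$. Their right sides vanish at $(u_0,v_0)$, while $A[u_0,\cdot]$ and $C[\cdot,v_0]$ are nonzero. So they have solutions that tend to zero as $(u,v)\to(u_0,v_0)$. Let $p'\in\Omega$ be obtained from $p$ by adding $x$ to $p^k$ and $y$ to $p^s$. Then $u\in H^k(p')$ and $v\in H^s(p')$, and the forms $A,C$ are the same at $p'$ as at $p$. Condition M at $p'$ gives (7).

For $v$ near $v_0$, the hyperplane $\ker A[\cdot,v]$ passes near $u_0$, and $A[\cdot,v]$ changes sign across it. By (7), $C[\cdot,v]$ vanishes on an open part of this hyperplane. So $A[\cdot,v]$ and $C[\cdot,v]$ are linearly dependent. Dependence is a polynomial condition on $v$, and therefore it holds for all $v\in T^s$.

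Write $C[\cdot,v]=\kappa(v)A[\cdot,v]$ whenever $A[\cdot,v]\ne0$. If $A[\cdot,v]$ and $A[\cdot,v']$ are independent, then $\kappa(v)=\kappa(v+v')=\kappa(v')$. Since $A$ has rank at least two, any two nonzero functionals $A[\cdot,v]$ are both independent of a suitable third one. Thus $\kappa$ is constant, and $C=\kappa A$ by continuity. Finally, $C\neq0$ and (7) give $\kappa<0$. ■

### C. Cycles of Players

The *weight* $c(\Gamma)$ of a directed cycle $\Gamma$ is the product of the numbers $c_{ks}(p)$ over its arcs.

*Lemma 12:* Assume A1 and Condition M. At every $p\in G$, every directed cycle has weight one.

*Proof:* Cycles of length two have weight one by Lemma 11. Suppose that $\Gamma$ is a shortest cycle with $c:=c(\Gamma)\ne1$. Label it $1\to2\to\dots\to L\to1$, where $L\ge3$.

First, no arc joins two nonconsecutive players of $\Gamma$. Indeed, such an arc $(i,j)$ and the part of $\Gamma$ from $j$ to $i$ form a shorter cycle $\Gamma_1$, which has weight one. So $c_{ij}>0$, and $(j,i)$ is also an arc. Together with the part of $\Gamma$ from $i$ to $j$, it forms another shorter cycle $\Gamma_2$. Then

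$$1=c(\Gamma_1)c(\Gamma_2)=c\,c_{ij}c_{ji}=c,$$

a contradiction.

Take $I=\{1,\dots,L\}$, with indices read modulo $L$, and put $x_i:=M_{i,i+1}$ and $c_i:=c_{i,i+1}$. By (6), $M_{i+1,i}=-c_ix_i$. All other entries of $M_I$ vanish. The only permutations that contribute to the determinant are the two rotations and, for even $L$, the two perfect matchings of the cycle. For odd $L$ this gives

$$\det(-M_I)=(c-1)\,x_1x_2\cdots x_L.\tag{8}$$

For even $L$, let $X$ and $\alpha$ be the products of the $x_i$ and of the $c_i$ over odd $i$. Let $Y$ and $\beta$ be the corresponding products over even $i$. Then $\alpha\beta=c$ and

$$\det(-M_I)=\alpha X^2+\beta Y^2-(1+c)XY=(\alpha X-Y)(X-\beta Y).\tag{9}$$

The two linear factors in (9) are independent because $c\ne1$.

Choose test directions $u^2,\dots,u^L$ such that $x_2,\dots,x_{L-1}$ are nonzero and the functionals $B^{1,2}(p)[\cdot,u^2]$ and $B^{L,1}(p)[u^L,\cdot]$ are independent on $H^1(p)$. By Lemma 10 and $L\neq2$, each of these requirements holds outside the zero set of a nonzero polynomial. So they can all be met at once.

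As $u^1$ ranges over $H^1(p)$, the pair $(x_1,x_L)$ takes every value in $\mathbb R^2$. For even $L$, so does $(X,Y)$. Hence (8) or (9) takes a negative value, contrary to Condition M. ■

### D. Constancy of the Weights

*Lemma 13:* Under A1 and Condition M, the game is classwise diagonal concave.

*Proof:* Fix a class $K$. Each of its arcs lies on a cycle, so by Lemma 12 its reverse is also an arc. Call two players of $K$ *adjacent* if they are joined by arcs.

Every closed walk decomposes into cycles and therefore has weight one. As in the classical criterion for diagonal scaling [15], multiplying along paths from a fixed player gives numbers $r_k(p)>0$ with

$$c_{ks}(p)=r_k(p)/r_s(p)\qquad\text{for adjacent }k,s\in K\text{ and }p\in G.$$

By (6), $c_{ks}$ is locally a quotient of polynomials that do not involve $p^k$ or $p^s$. We show that its derivative with respect to $p^j$ also vanishes for every other $j\in K$.

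*Case 1: $j$ is adjacent to neither $k$ nor $s$.* Then neither form in (6) depends on $p^j$.

*Case 2: $j$ is adjacent to both.* Then $c_{ks}=c_{kj}c_{js}$, and neither factor depends on $p^j$.

*Case 3: $j$ is adjacent to exactly one of them.* Since $c_{ks}c_{sk}=1$, we may assume that this player is $k$. Then $B^{s,k}$ does not depend on $p^j$, and $B^{j,k}$ does not depend on $p^s$. For $u\in T^k$, $v\in T^s$, and $w\in T^j$, multilinearity of $V^k$ gives

$$\partial_wB^{k,s}[u,v]=\partial_vB^{k,j}[u,w].$$

Applying (6) to both sides yields

$$(\partial_wc_{sk})\,B^{s,k}[v,u]=(\partial_vc_{jk})\,B^{j,k}[w,u].$$

For fixed $w$, the right side is a bilinear form in $(u,v)$ of rank at most one. The form $B^{s,k}$ has rank at least two, so $\partial_wc_{sk}=0$.

Now fix $p\in G$ and put $y:=p^{-K}$. With $y$ held fixed, all the $c_{ks}$ are constant on a ball around $p^K$. On this ball, (3) holds for all $k\neq s$ in $K$ with the constant weights $r_k(p)$. Being a polynomial identity, it holds for all $p^K$. By Lemma 4, $V_{K,y}$ is diagonal concave. These $y$ form a dense set because $G$ is dense. ■

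## VI. CHARACTERIZATION OF THE PAYOFFS

### A. Main Theorem on Uniqueness

*Theorem 14 (Converse of Rosen's Theorem):*

1) If $\rho\ge3$, the following are equivalent: property **U**; property **U**$_2$; the absence of coordination pairs; classwise diagonal concavity.

2) If $\rho\ge2$, the following are equivalent: property **UT**; property **UT**$_1$; the absence of complementary pairs; classwise diagonal concavity.

For an irreducible game, the last condition in each list is diagonal concavity.

*Proof:* By Lemma 8, classwise diagonal concavity implies all the other properties. By Lemma 9, each of the other properties implies Condition M, in the untaxed case for 1) and in the taxed case for 2). Lemma 13 closes both chains. ■

An irreducible game with $\rho\ge3$ therefore falls into exactly one of two cases. Either it is strategically a weighted zero-sum polymatrix game, or some players can be given two lotteries each, with the others held fixed, so that a game with two strict equilibria results.

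*Remark 15:* Section V uses Condition M only for pairs of players and for chordless cycles. Suppose that $\rho\ge3$ and that every two players are joined by at least one arc. Then any failure of classwise diagonal concavity is revealed by a coordination pair with at most three movers.

### B. Convexity of the Equilibrium Set

The equilibrium set of a diagonal concave game is convex [1, Lemma 12]. The converse does not require irreducibility.

*Corollary 16:* Let $\rho\ge3$. The set of $0$-equilibria is convex for every private system if and only if the game is diagonal concave.

*Proof:* If $D_r\equiv0$, the equilibria are the points $p\in R$ with $\sum_kr_k\langle F^k(q),q^k-p^k\rangle\le0$ for all $q\in R$. These inequalities are linear in $p$.

Conversely, assume convexity. For a coordination pair $(p,q)$, take $R^k=[p^k,q^k]$. Then $p$ and $q$ are equilibria, but $p+t(q-p)$ is not an equilibrium for small $t>0$. Hence there is no coordination pair, and the game is classwise diagonal concave by Theorem 14.

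Suppose that $(k,s)$ is an arc and $(s,k)$ is not. Use Lemma 10 in the untaxed case to choose $p\in G$, $u\in H^k(p)$, and $v\in H^s(p)$ with $B^{k,s}(p)[u,v]>0$. Confine players $k$ and $s$ to the points $p^k+\alpha u$ and $p^s+\beta v$ with $|\alpha|,|\beta|\le t$, where $t>0$ is small. Confine every other player $j$ to $p^j$.

Player $s$ is then always indifferent, and the payoff of player $k$ has slope $\beta B^{k,s}(p)[u,v]$ in $\alpha$. So $(\alpha,\beta)=\pm(t,t)$ are equilibria and $(t/2,t/2)$ is not, a contradiction.

Thus every arc has a reverse, and different classes do not interact. Identity (3) holds within each class, and hence for the whole game. ■

## VII. CHARACTERIZATION OF THE CONSTRAINTS

The model of [1] lets a player's constraints depend on the other players. Such coupling is well known to produce multiple equilibria [2], [16]. The next theorem determines exactly which systems are safe. It involves no assumption on ranks.

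*Theorem 17 (Necessity of Uncoupled Constraints):* Fix the action sets, a number $\delta>0$, and an arbitrary system (1). The following are equivalent.

1) Every diagonal concave game has exactly one $\delta$-equilibrium under this system.
2) There are nonempty polytopes $C^k$ such that $R=\prod_kC^k$ and $R^k(p^{-k})=C^k$ for all $k$ and all $p\in R$.

*Proof:* Under 2), the equilibria are those of the private system $(C^k)$, and Lemma 8 gives 1). Now assume 1), so that $R\ne\emptyset$.

*Step 1:* Let $p\in R$, and let $n\in T^k$ satisfy $\langle n,x-p^k\rangle\le0$ for all $x\in R^k(p^{-k})$. We claim that

$$\langle n,q^k-p^k\rangle\le0\qquad\text{for all }q\in R.\tag{10}$$

Suppose that some $q\in R$ violates (10), and put $d:=q-p$. There are at least two movers, since otherwise $q^k\in R^k(p^{-k})$. Rescale $n$ by a positive factor so that $\langle n,d^k\rangle=\delta\|d\|^2$. Let $\hat n\in\prod_sT^s$ have $n$ in position $k$ and zeros elsewhere. Then $\delta d-\hat n$ is orthogonal to $d$.

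Consider the skew-symmetric operators $J$ on $\prod_sT^s$ with zero diagonal blocks. A vector $z$ is orthogonal to all the vectors $Jd$ if and only if

$$z^s(d^j)^{\mathsf T}=d^s(z^j)^{\mathsf T}\qquad\text{for all }s\ne j.$$

With at least two movers, this means that $z$ is a multiple of $d$. So the vectors $Jd$ fill $d^\perp$, and we can choose $J$ with $Jd=\delta d-\hat n$.

Define the polymatrix game

$$V^s(x):=\langle x^s,\,(J(x-q))^s+\delta\Pi q^s\rangle.$$

It is diagonal concave with unit weights, and $F_\delta(x)=(J-\delta\,\mathrm{Id})(x-q)$. Hence $F_\delta(q)=0$ and $F_\delta(p)=\hat n$. Both profiles satisfy (2), contrary to 1).

*Step 2:* Let $C^k$ be the closed convex hull of $\{q^k:q\in R\}$. For $z\in S$, consider the diagonal concave game $V^k(x):=\delta\langle z^k,x^k\rangle$, and let $p(z)$ be its $\delta$-equilibrium. By (2) and (10),

$$\langle z^k-p^k(z),\,x-p^k(z)\rangle\le0\qquad\text{for all }x\in C^k.$$

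Thus $p^k(z)$ is the point of $C^k$ nearest to $z^k$. For $z\in\prod_kC^k$ this gives $z=p(z)\in R$. Therefore $R=\prod_kC^k$, and $C^k\subset R^k(p^{-k})$ for all $p\in R$.

Finally, let $p\in R$ and $x\in R^k(p^{-k})$, and take $z=(x,p^{-k})$. Then $p^{-k}(z)=p^{-k}$, and the best reply of player $k$ is $x$ itself. So $x=p^k(z)\in C^k$. ■

*Remark 18:* The uniqueness asserted in [1, Sec. VIII] must therefore be restricted to constraints of type 2). For instance, take two players with two actions each, the payoffs $V^k=p^k(1)$, and the common constraint $p^1(1)+p^2(1)\le1$. The game is diagonal concave and Slater's condition holds. Yet for $0<\delta<1$, every profile on the line $p^1(1)+p^2(1)=1$ is a $\delta$-equilibrium.

## VIII. SHARPNESS OF THE ASSUMPTIONS

### A. The Rank

*Theorem 19:*

1) Some irreducible game with $\rho=2$ has property **U** and is not diagonal concave.
2) Some irreducible game with $\rho=1$ has property **UT** and is not diagonal concave.
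3) Deciding **U**, or **UT**, is co-NP-hard for polymatrix games with two actions per player.

*Proof:* *1)* Take two players with three actions each. Let $(x_1,x_2)$ and $(y_1,y_2)$ be orthonormal coordinates of $\Pi p^1$ and $\Pi p^2$. Both vectors have norm at most one. Put

$$V^1=3x_1+x_1y_1+x_2y_2,\qquad V^2=3y_1+x_1y_1-x_2y_2.$$

Here $\rho=2$ and (3) fails. Let two distinct $\delta$-equilibria, with $\delta>0$, differ by $(u,v)$. By (4),

$$u_1v_1+u_2v_2\ge\delta\|u\|^2,\qquad u_1v_1-u_2v_2\ge\delta\|v\|^2.$$

Hence $u$ and $v$ are nonzero, $\delta\le1$, and $u_1v_1>|u_2v_2|$.

On the other hand, $F^1_\delta$ stays within distance $2$ of $(3,0)$. Applying (2) at both equilibria gives $3|u_1|\le2\|u\|$, so $|u_1|\le|u_2|$. Likewise $|v_1|\le|v_2|$. This is a contradiction.

*2)* Use Jordan's three-person matching pennies [17]. With $x_k:=p^k(1)-p^k(2)$, the payoffs are $x_1x_2$, $x_2x_3$, and $-x_3x_1$. The arcs have no reverses, so (3) fails. In a complementary pair all three players would have to move, with $d_1d_2>0$, $d_2d_3>0$, and $d_3d_1<0$. This is impossible, and Lemma 8 gives **UT**.

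*3)* An integer $n\times n$ matrix $P$ is a $P_0$-matrix if its principal minors are nonnegative. Deciding this is co-NP-complete [11]. By [14], $P$ fails to be a $P_0$-matrix if and only if some $v\ne0$ satisfies

$$v_i(Pv)_i<0\quad\text{whenever }v_i\ne0.\tag{11}$$

Take $2n$ players with coordinates $x_i,y_i\in[-1,1]$, defined as in 2), and with respective payoffs $-x_i(Py)_i$ and $x_iy_i$.

If a complementary pair has difference $(u,v)$, then $v\ne0$. Moreover, $v_i\ne0$ implies $u_iv_i>0$ and $u_i(Pv)_i<0$, so (11) holds. Conversely, a small $v$ satisfying (11) gives the coordination pair $\pm(v,v)$. Thus each of **U** and **UT** is equivalent to $P$ being a $P_0$-matrix. ■

By contrast, for an irreducible polymatrix game with $\rho\ge3$, Theorem 14 reduces the decision to finding a positive solution $r$ of the linear system (3). This takes polynomial time.

### B. The Number of Constraints

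*Theorem 20:* Some irreducible $4\times4$ game with $\rho=3$ is not diagonal concave, although it has both properties **UT**$_0$ and **U**$_1$.

*Proof:* The argument is a variant of the coherent orientation criterion for piecewise affine maps [18].

*Step 1 (the game):* Write $T:=T^1=T^2$, and let $T_\sigma$ be its subspace of vectors supported on $\sigma\subset\{1,2,3,4\}$. For a triple $\tau=\{i<j<l\}$ and $g\in T$, put

$$f_\tau(g):=(g_j-g_l)e_i+(g_l-g_i)e_j+(g_i-g_j)e_l\in T_\tau\cap g^\perp.$$

Fix $a\in T$ with distinct coordinates. Let $\mathcal E$ be the finite set of all vectors $e_i-e_j$ and $f_\tau(a)$. Choose nonproportional operators $A,C$ on $T$ such that

$$\det(X^{\mathsf T}AY)\,\det(X^{\mathsf T}CY)>0\tag{12}$$

whenever $X$ and $Y$ have the same number of columns, each having linearly independent columns taken from $\mathcal E$. A generic $A$ makes all the first factors nonzero, and any nearby $C$ not proportional to $A$ then works. In particular, $A$ and $C$ are invertible.

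For a large number $\Lambda$, consider the game with

$$F^1=\Lambda a+A\Pi p^2,\qquad F^2=\Lambda a-C^{\mathsf T}\Pi p^1.$$

It has $\rho=3$ and violates (3).

*Step 2 (a determinant identity):* Let two distinct $\delta$-equilibria, with $\delta>0$, differ by $(u,v)$. By (4), $u$ and $v$ are nonzero and $\delta\le\kappa:=\max(\|A\|,\|C\|)$.

Move player 2 along the segment between his two equilibrium strategies, with parameter $t\in[0,1]$. The best reply $x(t)$ of player 1 is the point of $R^1$ nearest to $(F^1-a^1)/\delta$, where $a^1$ is the tax. It is continuous and piecewise affine. On each piece it lies in the relative interior of one face of $R^1$, and its derivative is $\delta^{-1}P_EAv$. Here $P_E$ is the orthogonal projector onto the direction space $E$ of that face.

Integrate, and do the same for player 2. Writing the averaged projectors as $XX^{\mathsf T}$ and $YY^{\mathsf T}$, we obtain

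$$\delta u=XX^{\mathsf T}Av,\qquad\delta v=-YY^{\mathsf T}C^{\mathsf T}u.$$

So $\mathrm{Id}+\delta^{-2}(X^{\mathsf T}AY)(X^{\mathsf T}CY)^{\mathsf T}$ annihilates the nonzero vector $X^{\mathsf T}Av$. By the Cauchy–Binet formula,

$$0=1+\sum_{|I|=|I'|\ge1}\delta^{-2|I|}\det(X_I^{\mathsf T}AY_{I'})\det(X_I^{\mathsf T}CY_{I'}),\tag{13}$$

where $I$ and $I'$ select columns. It remains to choose $X$ and $Y$ so that all terms of the sum are nonnegative.

*Step 3 (taxes, no constraints):* Each $E$ equals some $T_\sigma$, and

$$P_E=|\sigma|^{-1}\sum_{i<j,\ i,j\in\sigma}(e_i-e_j)(e_i-e_j)^{\mathsf T}.$$

So the columns of $X$ and $Y$ can be taken to be multiples of the vectors $e_i-e_j$. Terms with dependent columns vanish, and the others are positive by (12). This contradicts (13).

*Step 4 (no taxes, at most one constraint):* Let $n$ be the normal of the constraint of player 1, with $n=0$ if he has none. Let $\sigma$ be the support of $x(t)$. Then $E$ is either $T_\sigma$ or $T_\sigma\cap n^\perp$.

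By (2), $E$ is orthogonal to $g:=F^1_\delta/\Lambda$, evaluated at $x(t)$ and the current strategy of player 2. Moreover, $\|g-a\|\le2\kappa/\Lambda$. For large $\Lambda$, the coordinates of $g$ are therefore distinct. Comparing dimensions gives

$$E=T_\sigma\cap g^\perp=T_\sigma\cap n^\perp.$$

If $|\sigma|\le2$, then $E=0$. If $|\sigma|=3$, then $E$ is spanned by $f_\sigma(g)$. If $|\sigma|=4$, then $P_E$ is a positive multiple of $\sum_\tau f_\tau(g)f_\tau(g)^{\mathsf T}$. Indeed, $\sum_\tau\langle f_\tau(g),z\rangle^2$ is the Gram determinant of $(1,1,1,1)^{\mathsf T}$, $g$, and $z$, which equals $4\|g\|^2\|P_Ez\|^2$.

Thus the columns of $X$ can be taken to be multiples of vectors $f_\tau(g)$ with $g$ within $2\kappa/\Lambda$ of $a$. Each such column spans the line $T_\tau\cap n^\perp$, and all of them lie in the plane $T\cap n^\perp$. The same holds for $Y$, with the normal of player 2.

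A term of (13) consequently vanishes if $|I|\ge3$, or if two columns of $X_I$ or of $Y_{I'}$ have the same $\tau$. Vectors $f_\tau(a)$ with two different $\tau$ are independent, since their supports differ. By (12) and continuity, the remaining terms are positive once $\Lambda$ exceeds a bound depending only on $a$, $A$, and $C$. This again contradicts (13). ■

## IX. NUMERICAL EXAMPLE

Consider three players with four actions each. Every player wants to match the next one and to avoid the previous one:

$$V^1=\langle p^1,p^2-p^3\rangle,\qquad V^2=\langle p^2,p^3-p^1\rangle,\qquad V^3=\langle p^3,\theta p^1-p^2\rangle,\qquad\theta>0.$$

The game is irreducible with $\rho=3$. Each pair of players plays a weighted zero-sum game, but the weights are consistent only for $\theta=1$. By Theorem 14, property **U** fails for every $\theta\ne1$.

For $\theta=1/4$, a coordination pair is given in the following table.

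| $k$ | $20p^k$ | $20q^k$ | $400\langle F^k(p),d^k\rangle$ | $400\langle F^k(q),d^k\rangle$ |
|---|---|---|---|---|
| 1 | $(1,9,5,5)$ | $(9,1,5,5)$ | $-8$ | $8$ |
| 2 | $(5,3,7,5)$ | $(5,7,3,5)$ | $-4$ | $4$ |
| 3 | $(8,5,2,5)$ | $(2,5,8,5)$ | $-6$ | $6$ |

With $R^k=[p^k,q^k]$, both profiles satisfy (2) for all $0\le\delta\le1/8$. No two of the players can form a coordination pair on their own, so the bound in Remark 15 is attained.

## X. CONCLUSION

For irreducible matrix games of interaction rank at least three, *diagonal concavity is equivalent to uniqueness* of the regularized equilibrium under all private constraints. The zero-sum polymatrix structure found in [1] and [3] is thus forced by the requirement of uniqueness itself. Two constraints per player reveal every violation, and with taxes one constraint and rank two are enough. All four thresholds are exact. On the side of the constraints, existence and uniqueness for all diagonal concave payoffs hold exactly when the system is *uncoupled on its feasible set*. Games below the rank thresholds are not classified here, and Theorem 19 shows that at rank one no polynomial-time criterion exists unless P = NP.
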